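\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Hhat}{\widehat{H}^{B,w}_{k,n}(f)}
\newcommand{\Htrue}{H^{B,w}(f)}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of Bias and Variance Bounds for\\ Behavioral Entropy Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Behavioral entropy (BE) is an exploration objective for reinforcement learning that is estimated from $k$-nearest neighbor ($k$-NN) distances. The main theorem of Suttle, Suresh and Nieto-Granda bounds the bias and variance of this estimator by appeal to two earlier $k$-NN analyses. We give a short direct proof under fewer hypotheses. It works on a logarithmic scale and quotes only R\'enyi's representation of order statistics and the Efron--Stein inequality. For fixed $k$ we obtain the theorem as stated. For growing $k$ the stated bounds can fail, as two examples show. In that regime we prove the bias bound, without its logarithmic factors, up to an explicit boundary term that we show is unavoidable. We also prove the $\bigO(1/n)$ variance bound uniformly for $k$ up to a constant fraction of $n$, on any domain satisfying a cone condition.
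\end{abstract}

\section{Introduction}

A common way to make a reinforcement learning agent explore is to reward the entropy of the states it visits. In continuous spaces this entropy is often estimated from $k$-NN distances \citep{liu}, so one needs to know how accurate such estimates are. \citet{suttle} extended the behavioral entropy of \citet{suresh} to densities and introduced a $k$-NN estimator for it. Their main result, Theorem~2 of their paper, bounds its bias and variance. We call it the \emph{source theorem}.

The original proof imports the functional estimation bounds of \citet{singh} and a uniform error bound for the $k$-NN density estimate due to \citet{zhao}. These rest on Chernoff bounds, a covering argument and a separate treatment of regions of low density. The deduction also has three gaps. It treats the summands of the estimator as independent, although they share one sample. It treats each summand as a Lipschitz function of the density estimate, which fails for Shannon entropy. Finally, the uniform bound concerns densities that are positive on all of $\R^d$, and \citet{zhao} show that it fails at the boundary of a compact support.

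In this paper we replace both imported results by one identity. The logarithmic error of the density estimate at a sample point is the sum of a sampling term, a boundary term and a smoothing term. The first is a sum of independent exponential variables, the second is kept as it is, and the third is bounded by a first-order Taylor expansion. No uniform convergence, tail estimate or covering number is needed. The contributions are as follows.
\begin{itemize}[noitemsep,topsep=2pt,leftmargin=*]
\item \textbf{A short self-contained proof.} Three elementary lemmas give both the bias and the variance bounds. We use only that the density is positive and H\"older on a compact set and that the weighting is Lipschitz.
\item \textbf{The range of validity for growing $k$.} We give a necessary and sufficient condition for the stated bias bound and a sufficient condition for the stated variance bound. Examples show that neither bound holds unconditionally.
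\end{itemize}

The ingredients are classical. Splitting off the probability of the $k$-NN ball is standard for Shannon entropy \citep{biau,jiao}. The Efron--Stein inequality is combined with a bound on the overlap of neighborhoods, going back to \citet{stone}, in \citet{evans}, \citet{biau} and \citet{singh}. Deterministic bounds on sums of powers of neighbor distances appear in \citet{liitiainen}. The closest results for growing $k$ are those of \citet{sricharan} and \citet{moon}, who find a boundary bias of order $(k/n)^{1/d}$ and obtain finer expansions than ours for smooth functionals. \citet{moon} also give an $\bigO(1/n)$ variance bound for Lipschitz integrands, by analyzing how the $k$-NN graph changes when a point is resampled. Our contribution is the short route from these ingredients to the source theorem, together with the two-sided treatment of the boundary of an arbitrary compact set.

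\section{Behavioral Entropy on Compact Domains}

\textbf{Densities.} Let $\mu$ be Lebesgue measure and let $f$ be a probability density on a compact set $\X\subset\R^d$. Throughout, $f$ is strictly positive and $\xi$-H\"older on $\X$ for some $\xi\in(0,2]$. That is, there are a constant $L$ and vectors $v(x)$ of norm at most $L$ such that
\begin{equation}\label{eq:holder}
|f(y)-f(x)-v(x)\cdot(y-x)|\le L\|y-x\|^{\xi}\qquad(x,y\in\X).
\end{equation}
Here $v=0$ if $\xi\le1$, and $v=\nabla f$ otherwise. By compactness, $0<c_1\le f\le c_2$ on $\X$.

\medskip\noindent\textbf{Weightings.} Throughout, $w:[0,\infty)\to[0,\infty)$ is Lipschitz and strictly increasing, with $w(0)=0$ and $w(1)=1$.

\begin{definition}[\citealp{suttle}]
The \textbf{behavioral entropy} of $f$ with weighting $w$ is
\[
\Htrue=-\int_{\X}w(f(x))\log w(f(x))\,dx .
\]
\end{definition}

The choice $w(y)=y$ gives Shannon entropy. The assumptions above are all among those of the source theorem. Its further conditions on ball averages, derivatives, tails and covering numbers will not be used. For some statements that are uniform in $k$ we need the following notions.

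\begin{definition}
The set $\X$ satisfies the \textbf{cone condition} if there are $a,r_0>0$ such that every $x\in\X$ is the apex of a cone that contains a fraction $a$ of all directions and whose points within distance $r_0$ of $x$ lie in $\X$. It is \textbf{regular} if, in addition, $\mu\{x\in\X:\dist(x,\partial\X)\le r\}=\bigO(r)$.
\end{definition}

Cubes, convex bodies and closures of bounded Lipschitz domains are regular.

\section{$k$-Nearest Neighbor Estimation Guarantees}

Let $X_1,\dots,X_n$ be independent with density $f$, and let $1\le k\le n-2$. Let $B_i$ be the closed ball centered at $X_i$ whose radius $R_i$ is the distance to the $k$th nearest of the other sample points.\footnote{If a point is counted as its own neighbor, then after reindexing the numerator $k$ of $\hat f$ becomes $k+1$. This shifts the variables $T$ and $W$ of the appendix by the same constant, of size at most $1/k$, and the proofs are unaffected.} The estimator is
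\[
\Hhat=-\frac1n\sum_{i=1}^n\frac{w(\hat f(X_i))\log w(\hat f(X_i))}{\hat f(X_i)},
\qquad \hat f(X_i)=\frac{k}{n\mu(B_i)} .
\]
The source theorem asserts, for $\varepsilon\in(0,1)$, that
\begin{equation}\label{eq:source}
\big|\E\Hhat-\Htrue\big|=\bigO(b_{k,n}),\qquad \Var\Hhat=\bigO(1/n),
\end{equation}
where, with its cases $d>2$ and $d\le2$ written together,
\[
b_{k,n}=\Big(\frac kn\Big)^{\xi/d}+\Big(\frac kn\Big)^{\min(2/d,1)}\log n+\sqrt{\frac{\log(n/\varepsilon)}{k}} .
\]
It is phrased as holding with probability $1-\varepsilon$, but nothing in \eqref{eq:source} is random. Our bounds involve
\[
\delta_{k,n}=\Big(\frac kn\Big)^{\min(\xi/d,1)}+\frac1{\sqrt k}\ \le\ b_{k,n},
\qquad
\eta_{k,n}=\E\log\frac{\mu(B_1)}{\mu(B_1\cap\X)}\ \ge\ 0 .
\]
Only balls that leave $\X$ contribute to the boundary term $\eta_{k,n}$.

\begin{theorem}\label{thm:main}
There is a constant $C$, independent of $k$ and $n$, for which the following hold.
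\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item We have $\eta_{k,n}\le C$ and
\[
\big|\E\Hhat-\Htrue\big|\le C(\delta_{k,n}+\eta_{k,n}).
\]
If $w(y)=y$, then also $\E\Hhat-\Htrue\ge\frac12\eta_{k,n}-C\delta_{k,n}$.
\item We have $\Var\Hhat\le Ck^2/n$. If $\X$ satisfies the cone condition and $k\le n/C$, then $\Var\Hhat\le C/n$.
\end{enumerate}
\end{theorem}

The source theorem is introduced as a statement about finite $k$, and does not say whether its constants may depend on $k$. The next result addresses both readings.

\begin{corollary}\label{cor:source}
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For fixed $k$, both bounds in \eqref{eq:source} hold on every compact $\X$.
\item For any $f$ and any sequence $k=k_n$, the bias bound in \eqref{eq:source} holds for every $w$ if and only if $\eta_{k,n}=\bigO(b_{k,n})$.
\item If $\X$ is regular, then $\eta_{k,n}\le C(k/n)^{1/d}$, and both bounds in \eqref{eq:source} hold uniformly in $k\le n^{2/(d+2)}$. If moreover $\xi\le1$ or $d=1$, they hold uniformly in $k\le n/C$.
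\end{enumerate}
\end{corollary}

By (ii), Theorem~\ref{thm:main} yields the bias claim of the source theorem for every density and every sequence $k_n$ for which that claim is true. Some restriction on growing $k$ is needed for both claims.

\begin{proposition}\label{prop:false}
If the constants are required to be independent of $k$, each bound in \eqref{eq:source} fails for $w(y)=y$, $\xi=2$ and some uniform density.
\end{proposition}

The examples meet the derivative conditions of the source theorem on $\X$. Those conditions cannot be meant on all of $\R^d$, since $\|\nabla f\|\le C_1f$ there would force $f>0$ everywhere. All proofs are in the appendix.

\section{Conclusion}

On a logarithmic scale, the bias and variance of the BE estimator are controlled by the probability of a $k$-NN ball, whose law is explicit, and its volume, whose mean is bounded by counting overlaps. This proves the source theorem for fixed $k$ and corrects it for growing $k$. We do not claim that the cone condition is necessary for the uniform variance bound. Like the source theorem, our results assume independent samples and a Lipschitz weighting.

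\appendix
\section{Appendix}

\subsection{Proof of the Main Theorem}

We use two textbook facts.
\begin{itemize}[itemsep=0pt,topsep=2pt,leftmargin=*]
\item \emph{R\'enyi's representation} \citep{renyi}. If $U_1<\dots<U_{n-1}$ are the order statistics of $n-1$ independent uniform variables on $[0,1]$, and $U_n=1$, then $Z_j=j\log(U_{j+1}/U_j)$, $1\le j<n$, are independent standard exponential variables.
\item \emph{The Efron--Stein inequality} \citep[Thm.~3.1]{blm}. If $S,S_1,\dots,S_n$ are square-integrable functions of independent variables $X_1,\dots,X_n$, and $S_j$ does not depend on $X_j$, then $\Var S\le\sum_j\E(S-S_j)^2$.
\end{itemize}

The letter $C$ denotes constants independent of $k$ and $n$. Let $P$ be the law of $X_1$ and $D$ the diameter of $\X$. We ignore ties between distances, which have probability zero. Put
\[
T_i=\log\frac{n\mu(B_i)}{k},\qquad W_i=\log\frac{nP(B_i)}{k},\qquad G(t)=-e^{t}w(e^{-t})\log w(e^{-t}),
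\]
so that
\begin{equation}\label{eq:G}
\Hhat=\frac1n\sum_{i=1}^nG(T_i),\qquad \Htrue=\E\,G(-\log f(X_1)).
\end{equation}
Let $B_i'$ be the ball about $X_i$ through its $(k+1)$st neighbor, and define $T_i',W_i'$ from $B_i'$ with the same factor $n/k$. We omit the index $i$ when it equals $1$.

\begin{lemma}\label{lem:G}
We have $|G(t)|\le C(1+|t|)$. For every $M$ there is $K$ such that $|G(t)-G(s)|\le K|t-s|$ whenever $|s|\le M$ and $t\in\R$.
\end{lemma}
\begin{proof}
The function $q(t)=e^tw(e^{-t})$ is positive, bounded and locally Lipschitz, and $G=tq-q\log q$. So $G$ is locally Lipschitz and grows at most linearly. Use the first property when $|t-s|\le1$ and the second when $|t-s|>1$.
\end{proof}

\begin{lemma}\label{lem:W}
$\E W^4+\E W'^4+\E(W'-W)^2\le C/k^2$.
\end{lemma}
\begin{proof}
Given $X_1$, the $P$-measures of the balls about $X_1$ through $X_2,\dots,X_n$ are independent and uniform on $[0,1]$. Their $k$th and $(k+1)$st order statistics are $P(B)$ and $P(B')$. By R\'enyi's representation,
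\[
W=\log\frac nk-\sum_{j=k}^{n-1}\frac{Z_j}{j},\qquad W'-W=\frac{Z_k}{k}.
\]
Comparing $\sum 1/j$ with an integral gives $|\E W|\le1/k$. Since $\E(Z_j-1)^2=1$ and $\E(Z_j-1)^4=9$, independence gives $\E(W-\E W)^4\le9(\sum_{j\ge k}j^{-2})^2\le36/k^2$. All three bounds follow.
\end{proof}

\begin{lemma}\label{lem:T}
There is $\gamma=\gamma(d)$ such that every $y\in\R^d$ lies in at most $\gamma k$ of the sets $B_i\setminus\{X_i\}$. Moreover $\E R^d\le Ck/n$ and $\E T^2+\E T'^2\le C$.
\end{lemma}
\begin{proof}
The first claim is Stone's argument. Cover $\R^d\setminus\{y\}$ by $\gamma$ cones with apex $y$ and angular diameter less than $\pi/3$. Among the sample points in one cone whose balls contain $y$, let $X_i$ be farthest from $y$. Each of the others is at distance less than $\|X_i-y\|\le R_i$ from $X_i$, so there are at most $k-1$ others.

Integrating over the points $y$ within distance $D$ of $\X$ gives $\sum_i\mu(B_i)\le Ck$. By symmetry, $\E R^d\le Ck/n$ and $\E e^T\le C$. Since $T\ge W-\log c_2$, we have $T^2\le2e^T+(W-\log c_2)^2$, so $\E T^2\le C$ by Lemma~\ref{lem:W}. The same argument applies to $T'$, because $k+1\le2k$.
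\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\theta=\mu(B\cap\X)/\mu(B)$ and $\lambda=-\log\theta$, so that $\E\lambda=\eta_{k,n}$. Let $m\in[c_1,c_2]$ be the average of $f$ over $B\cap\X$. Taking logarithms in $P(B)=m\theta\mu(B)$ gives
\begin{equation}\label{eq:key}
T+\log f(X_1)=W+\lambda+\log\frac{f(X_1)}{m}.
\end{equation}
In particular $\eta_{k,n}\le C$, by Lemmas~\ref{lem:W} and~\ref{lem:T}.

To bound the last term, let $z$ be the average of $y-X_1$ over $y\in B\cap\X$. The average over all of $B$ is zero, so $\theta\|z\|\le(1-\theta)R$. Adding $(1-\theta)\|z\|\le(1-\theta)R$ gives $\|z\|\le2(1-\theta)R$. Averaging \eqref{eq:holder} over $B\cap\X$ now yields
\begin{equation}\label{eq:smooth}
\Big|\log\frac{f(X_1)}m\Big|\le\frac{|m-f(X_1)|}{c_1}\le C(1-\theta)R+CR^\xi\le\frac\lambda2+CR^\xi .
\end{equation}
The last step uses $uv\le(u^2+v^2)/2$, $(1-\theta)^2\le\lambda$ and $R^2\le D^{2-\xi}R^\xi$.

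Since $R\le D$, Lemma~\ref{lem:T} and Jensen's inequality give $\E R^\xi\le C(k/n)^{\min(\xi/d,1)}$. With Lemma~\ref{lem:W}, this shows that $\E|W|+\E R^\xi\le C\delta_{k,n}$. As $\log f$ is bounded on $\X$, we conclude from \eqref{eq:G}, Lemma~\ref{lem:G}, \eqref{eq:key} and \eqref{eq:smooth} that
\[
\big|\E\Hhat-\Htrue\big|\le K\,\E|T+\log f(X_1)|\le C(\delta_{k,n}+\eta_{k,n}).
\]
If $w(y)=y$, then $G(t)=t$. The bias is then the expectation of \eqref{eq:key}, which is at least $\frac12\eta_{k,n}-C\delta_{k,n}$ by \eqref{eq:smooth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $S=\sum_iG(T_i)$ and $\Delta_i=G(T_i)-G(T_i')$. Let $S_j$ be the same sum computed from the sample with $X_j$ deleted, keeping the factor $n/k$. The deletion replaces $B_i$ by $B_i'$ if $X_j\in B_i$, and leaves it unchanged otherwise. Thus
\[
S-S_j=G(T_j)+\sum_{i\ne j:\,X_j\in B_i}\Delta_i .
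\]
Each such sum has at most $\gamma k$ terms by Lemma~\ref{lem:T}, and each $i$ occurs for exactly $k$ values of $j$. The Efron--Stein and Cauchy--Schwarz inequalities therefore give
\begin{equation}\label{eq:var}
\Var\Hhat\le\frac2n\Big(\E\,G(T)^2+\gamma k^2\,\E\Delta^2\Big).
\end{equation}
Both expectations are bounded, by Lemmas~\ref{lem:G} and~\ref{lem:T}. This proves the bound $Ck^2/n$.

Now assume the cone condition. By \eqref{eq:var} and Lemma~\ref{lem:W}, it suffices to show that for $k/n$ small enough
\begin{equation}\label{eq:delta}
|\Delta|\le C\big(W'-W+W^2+W'^2\big).
\end{equation}
The cone condition gives $\theta\ge a\min(1,r_0/D)^d$, and likewise for $B'$. So $|T-W|$ and $|T'-W'|$ are at most a constant $M$, by \eqref{eq:key}. If $|W|>1$ or $|W'|>1$, then \eqref{eq:delta} follows from the linear growth of $G$.

Otherwise $T,T',W,W'$ all lie in $[-M-1,M+1]$. Then $\mu(B')\le e^{M+1}k/n$, so $B'$ has radius at most $r_0$ when $k/n$ is small enough. Hence $P(B'\setminus B)\ge c_1a\,\mu(B'\setminus B)$, that is,
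\[
e^{W'}-e^{W}\ge c_1a\,(e^{T'}-e^{T}).
\]
On a bounded interval this implies $0\le T'-T\le C(W'-W)$, and Lemma~\ref{lem:G} gives \eqref{eq:delta}.
\end{proof}

\subsection{The Boundary Term and Counterexamples}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
For fixed $k$, Theorem~\ref{thm:main} bounds the variance by $\bigO(1/n)$ and the bias by a constant, while $b_{k,n}\ge k^{-1/2}$. This proves (i). Part (ii) follows from the upper and lower bounds in Theorem~\ref{thm:main}(a), since $\delta_{k,n}\le b_{k,n}$.

For (iii), $\theta$ is bounded below, so $\lambda\le C$ and $R\le CP(B)^{1/d}$. Also $\lambda=0$ unless $\dist(X_1,\partial\X)\le R$. By the proof of Lemma~\ref{lem:W}, $P(B)$ is independent of $X_1$ and has mean $k/n$. Conditioning on $P(B)$ and using regularity,
\[
\eta_{k,n}\le C\Pr\big(\dist(X_1,\partial\X)\le CP(B)^{1/d}\big)\le C\,\E\big[P(B)^{1/d}\big]\le C(k/n)^{1/d}.
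\]
Finally, $(k/n)^{1/d}\le\delta_{k,n}$ if $k\le n^{2/(d+2)}$, if $\xi\le1$, or if $d=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
\emph{Bias.} Let $f=1$ on $[0,1]^d$ with $d\ge2$, and put $\rho=\frac12(k/(2n))^{1/d}$. A ball of radius $\rho$ has probability at most $k/(2n)$, so $\Pr(R\le\rho\mid X_1)\le\frac12$ by Markov's inequality. Hence, with probability at least $\rho/4$, we have $R>\rho$ and the first coordinate of $X_1$ is at most $\rho/2$. On this event a cap of $B$ of height $R/2$ lies outside the cube, so $\lambda$ is at least a positive constant depending only on $d$. Thus $\eta_{k,n}\ge(k/n)^{1/d}/C$. For $k=\lfloor n^{3/4}\rfloor$ this lower bound has order $n^{-1/(4d)}$, whereas for fixed $\varepsilon$
\[
b_{k,n}=\bigO\big(n^{-1/(2d)}\log n+n^{-3/8}\sqrt{\log n}\big)=o\big(n^{-1/(4d)}\big).
\]
The lower bound in Theorem~\ref{thm:main}(a) shows that the bias is not $\bigO(b_{k,n})$.

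\emph{Variance.} Let $d=1$, let $f=1$ on $[0,\frac13]\cup[A,A+\frac23]$ with $A\ge2$, and let $n=3k$. The estimator equals $\frac1n\sum_i\log(6R_i)$. Let $N$ be the number of sample points in the first interval. By the Glivenko--Cantelli theorem, with probability tending to one, $n/6\le N\le n/2$ and all $R_i\ge1/12$. Work on this event.

If $N>k$, both intervals contain more than $k$ points, so all $R_i\le1$ and the estimator is at most $\log6$. If $N\le k$, every point of the first interval has $R_i\ge A-1$, so the estimator is at least $\frac16\log A-\log2$. Fix $A$ so large that this exceeds $1+\log6$. By the central limit theorem each case has probability tending to $\frac12$, so the variance does not tend to zero.
\end{proof}

\end{document}
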